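# The minimax exponent of varying-coefficient quantile regression for censored data with rough hazards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Varying-coefficient models are meant to give one-dimensional convergence rates in the presence of many covariates. We determine how much of this advantage survives in quantile regression when censoring depends on $d$ continuous covariates. The event and censoring hazards are Hölder in the covariates, with orders $\alpha,\beta\in(0,1]$. The coefficient functions are constant or have smoothness $\gamma\ge2$, and the unknown covariate density is only assumed bounded above and below. We prove that the minimax risk at a point is $n^{-r+o(1)}$, with an explicit exponent $r$ for every such $\alpha,\beta,\gamma$ and $d$. The exponent comes from a linear program over the distances from an observation to its successive neighbors. It is not a function of $\alpha+\beta$, and its number of regimes grows without bound as the two orders become more unequal. The same exponent holds when all higher quantiles share their coefficient functions, as in composite quantile regression.

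*Keywords:* Composite quantile regression; Covariate-dependent censoring; Curse of dimensionality; Minimax lower bound; Random design

## 1. Introduction

Quantile regression (QR), introduced by Koenker and Bassett (1978), combines naturally with the varying-coefficient model of Hastie and Tibshirani (1993). Honda (2004), Kim (2007) and Cai and Xu (2008) studied this combination for complete data. Xie et al. (2015) extended it by inverse probability weighting to censoring that depends on the covariates. With two derivatives their estimator has the rate $n^{-2/5}$, however many covariates there are. Their theory starts from a root-$n$ expansion of the estimated censoring distribution, and they propose a local Kaplan–Meier estimator when no censoring model is available.

There are two main approaches to censored QR without a censoring model. Portnoy (2003) and Peng and Huang (2008) model every quantile below the one of interest. Wang and Wang (2009), Leng and Tong (2013) and De Backer et al. (2019) model one quantile and smooth over the covariates, which requires low dimension or enough smoothness. Robins and Ritov (1997) showed, for related coarsened-data problems, that some such requirement is unavoidable. These works do not give the best possible rate when smoothness is insufficient.

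Low-smoothness rates are known in other models. Robins et al. (2008) estimated a constant variance at the rate $n^{-4s/(4s+d)}$, for a regression function of smoothness $s$, by using unusually close pairs of design points; see also Shen et al. (2020). Robins et al. (2009) and Kennedy et al. (2024) proved lower bounds of the same type for missing data and treatment effects, with $2s$ replaced by the sum of two smoothness orders. Aronow and Lopatto (2026) and Hou and Li (2026) determined the exponents for the variance and the conditional treatment effect under a rough design density; see also Dobriban et al. (2026). In both problems the close-pair exponent remains optimal for nuisance orders at most one. It has a single elbow and depends on the orders only through their sum.

The objective of this paper is to find the minimax exponent of censored varying-coefficient QR for all hazard orders $\alpha,\beta\in(0,1]$, under a rough design and coefficient smoothness $\gamma\ge2$. Close pairs are in general insufficient. A pair must be accompanied by further neighbors at a hierarchy of distances, and the distance allowed for the $k$th neighbor depends on those of neighbors $k+1,\dots,2k$. We construct an estimator from such clusters and prove that no estimator has a better exponent.

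Several devices are borrowed. Correlating two nuisance perturbations to imitate a change of parameter comes from Robins et al. (2009). From Aronow and Lopatto (2026) we take the use of a random design density to carry design-dependent corrections, the reweighting of priors that cancels its normalization, and the factorization over groups of nearby points. The estimator's successive corrections are in the spirit of Robins et al. (2008), and it estimates reciprocals by inverse sampling (Haldane, 1945). The main new ingredients are the weights of Section 2.3 and the matching identities on cluster trees in Lemmas A.3 and A.4.

Section 2 gives the model, the exponent and the estimator. Section 3 states the bounds, Section 4 treats composite QR, and Section 5 works out two examples. The technical assumptions and proofs are in the Appendix.

## 2. Varying-coefficient quantile regression

### 2.1. Model specification

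Let $W=(X_2,\dots,X_d,U)\in[0,1]^d$ and $\mathbf X=(1,X_2,\dots,X_d)^T$. For a fixed $\tau\in(0,1)$, assume
$$Q_\tau(T\mid W=w)=q(w)=\mathbf x^T\mathbf a(u).\tag{2.1}$$
We observe $n$ independent copies of $(W,V,\Delta)$, where $V=\min(T,C)$, $\Delta=I(T\le C)$, and $T,C$ are independent given $W$. The target is $\mathbf a(u_0)$ for a fixed $u_0\in(0,1)$.

Let $\lambda(t|w)$ and $\mu(t|w)$ be the hazards of $T$ and $C$. Write $\Lambda$ for the cumulative hazard of $T$ and $G$ for the survival function of $C$. Then (2.1) reads $\Lambda(q(w)|w)=c_\tau$, where $c_\tau=-\log(1-\tau)$.

Let $\mathcal P$ be the class of laws satisfying Assumptions (A.1)–(A.3) of the Appendix. In brief, the density of $W$ is bounded above and below, $\lambda$ and $\mu$ are Hölder in $w$ with orders $\alpha,\beta\in(0,1]$, and $\mathbf a$ has smoothness $\gamma\in[2,\infty]$. The value $\gamma=\infty$ denotes constant coefficients, that is, linear censored QR.

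### 2.2. The exponent

Put $A=\max(\alpha,\beta)$ and $B=\min(\alpha,\beta)$. Define $\kappa_2,\kappa_3,\dots$ recursively by
$$A\kappa_k+B\sum_{j\ge2:\ j<k\le2j}\kappa_j=1.\tag{2.2}$$
Thus $\kappa_2=1/A$ and $\kappa_3=(A-B)/A^2$. Subtracting consecutive equations gives, inductively, $\kappa_{k+1}\ge(1-B/A)\kappa_k$. Hence $0\le\kappa_k\le1/A$, and all $\kappa_k$ are positive when $B<A$. Let
$$\Gamma(x)=\Big(\frac{x}{A+B}-1\Big)_++\sum_{k\ge2}\kappa_k\,(x-A-kB)_+,\tag{2.3}$$
and let $r>0$ be the unique solution of
$$(2+1/\gamma)\,r+\Gamma(rd)=1.\tag{2.4}$$
Throughout, $\rho=rd$ and $H=n^{-1/d}$, so that $H^\rho=n^{-r}$. Since $\Gamma(\rho)<1$, we have $\rho<2(A+B)\le4$.

To interpret these formulas, suppose an observation has its $j$th neighbor within distance $H^{1+s_j}$ for each $j$, where $s_j\ge0$. A fraction of about $n^{-\sum s_j}$ of the observations have this property. We will obtain bias $n^{-r}$, up to logarithms, from such a cluster when
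$$(A+B)(1+s_1)\ge\rho,\tag{$I_1$}$$
$$A(1+s_k)+B\sum_{j=k+1}^{2k}(1+s_j)\ge\rho\qquad(k\ge2).\tag{$I_k$}$$
By Lemma A.1, $\Gamma(\rho)$ is the minimum of $\sum s_j$ under these constraints, and it is attained at a nonincreasing sequence $(s_j^*)$. Equation (2.4) then balances bias and variance in a window of width $n^{-r/\gamma}$.

### 2.3. A nested-neighbor estimator

Let $K=\lceil\rho/B\rceil+1$, $h_j=H^{1+s_j^*}$ and $m=\lceil\log^2n\rceil$. For $\gamma<\infty$, put $p=\lceil\gamma\rceil-1$ and $b=n^{-r/\gamma}\log n$. For $\gamma=\infty$, put $p=0$ and $b=1$.

*Weights.* We define polynomials $P_0,\dots,P_{2K}$ in $e_0,\dots,e_{2K}$.

Step 1: Set $P_i=(1-e_i)e_0\cdots e_{i-1}$.

Step 2: For each $k=2,\dots,K$, expand
$$\prod_{i<k}(e_i-e_{k+1+i})-\prod_{i<k}e_i$$
into signed monomials. Each such monomial $\mathfrak m$ omits $e_k$ and omits some $e_i$ with $i<k$. Choose one such $i$, subtract $(1-e_i)(1-e_k)\mathfrak m$ from $P_i$, and add it to $P_k$.

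Step 3: Average this system with the one obtained by exchanging the labels 0 and 1, both in the variables and in the polynomials.

Each resulting $P_i$ equals $(1-e_i)\tilde P_i$, where $\tilde P_i$ is free of $e_i$ and affine in each other variable.

*Clusters.* Take $4K+2$ disjoint subsamples, numbered from 0, with independent Poisson sizes of mean $n/(8K+4)$. If the sizes total more than $n$, return the estimate 0. Partition $[0,1]^d$ into equal cubes of side $\bar H\asymp(\log^3n/n)^{1/d}$. In each cube select:

- $O_0$, the first observation of subsample 0, with covariate $W_0$;
- $O_j$, the first observation of subsample $j$ whose covariate $W_j$ is within $h_j$ of $W_0$, for $1\le j\le2K$;
- $O_{j1},\dots,O_{jm}$, the first $m$ observations of subsample $2K+1+j$, for $0\le j\le2K$.

The cube is *complete* if all of these exist and $|U_0-u_0|\le b$.

*Local statistic.* Suppose each observation carries processes $Y(t)$ and $N(t)$ on $[0,2]$. In a complete cube, form
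$$R_j(t)=\sum_{a=0}^{m-1}\prod_{l=1}^a\{1-Y_{jl}(t)\},\qquad
\widehat\Lambda=\sum_{i=0}^{2K}\int_0^2R_i(t)\,\tilde P_i\big(\{1-R_j(t)Y_j(t)\}_{j\ne i}\big)\,dN_i(t).\tag{2.5}$$
For $\theta=(\theta_0,\dots,\theta_p)$, let $q_\theta(w)$ be $\sum_j\mathbf x^T\theta_j(u-u_0)^j$ clipped to $[0,2]$. We use three choices of processes:

(i) $Y(t)=I(V\ge t)$ and $N(t)=I\{V\le\min(t,q_\theta(W)),\ \Delta=1\}$;

(ii) the same, with $\Delta=0$ in place of $\Delta=1$;

(iii) $N(t)=(t/2)I\{V<q_\theta(W)\}$ and $Y(t)=1-N(t)$.

If $\alpha\ge\beta$, let $\widehat\Lambda_Q(\theta)$ be statistic (i) in the cube $Q$. Otherwise let it be statistic (iii) minus statistic (ii).

*Estimating function.* Let $\mathbf z(w)=(\mathbf x\{(u-u_0)/b\}^j)_{j=0}^p$, and put
$$\Psi(\theta)=\sum_{Q\text{ complete}}\mathbf z(W_0)\{\widehat\Lambda_Q(\theta)-c_\tau\}.$$
Let $\hat\theta$ minimize $|\Psi|$ over a grid of mesh $1/n$ in $[-L,L]^{d(p+1)}$, where $L$ is the constant in the assumptions. The estimator is $\widehat{\mathbf a}=\hat\theta_0$.

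## 3. Asymptotic properties

**Theorem 1** (*Lower bound*). *Let $\alpha,\beta\in(0,1]$, $\gamma\in[2,\infty]$ and $d\ge1$, and let $\mathcal P$ be defined by (A.1)–(A.3). For every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathbf a}}\ \sup_{P\in\mathcal P}\ P\{|\widetilde{\mathbf a}-\mathbf a(u_0)|\ge n^{-r-\varepsilon}\}\ge\tfrac12,$$
*where the infimum is over all estimators, including randomized ones.*

**Theorem 2** (*Attainability*). *Under the same assumptions, there is a constant $c$ such that, for all large $n$,*
$$\sup_{P\in\mathcal P}\ \mathbb E_P|\widehat{\mathbf a}-\mathbf a(u_0)|\le n^{-r}(\log n)^c.$$

Together, the theorems show that the minimax risk is $n^{-r+o(1)}$.

**Remark 1.** For $\gamma=2$, we have $r<2/5$ exactly when $\alpha+\beta<2d/5$. In that case no estimator of $G$ can make the rate in Theorem 2 of Xie et al. (2015) hold uniformly over $\mathcal P$. This does not affect their results under a correctly specified censoring model.

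**Remark 2.** Keeping only the first term of (2.3) gives the close-pair exponent
$$r_{\rm pair}=\min\Big\{\frac1{2+1/\gamma},\ \frac2{2+1/\gamma+d/(\alpha+\beta)}\Big\}.$$
We have $r<r_{\rm pair}$ exactly when $d\,r_{\rm pair}>A+2B$. The gap can approach a factor of two. Indeed, $s_k^*\le1/k$ and $(I_k)$ give $rd\le A(1+1/k)+(k+1)B$ for every $k\ge2$, whereas $d\,r_{\rm pair}\to2(A+B)$ as $d\to\infty$.

**Remark 3.** If $B<A$, the slope of $\Gamma$ increases at every point $A+kB$. Also $\Gamma(A+kB)\le k(k-1)B/(2A)$. For fixed $B/A<1$, the exponent as a function of $d/A$ therefore has at least $k+1$ regimes whenever $k(k-1)<2A/B$.

**Remark 4.** The estimator uses the smoothness orders and is designed to attain the exponent, not for practical use. We do not determine the factor $n^{o(1)}$. The theorems also do not cover hazard orders above one, or give a lower bound for design densities with a prescribed Hölder bound.

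## 4. Composite quantile regression

Composite QR (Zou and Yuan, 2008; Kai et al., 2011) pools quantile levels that share their coefficient functions, and Xie et al. (2015) adapted it to censored data. Take $\tau$ to be the lowest level used. Let $\mathcal P_c\subset\mathcal P$ consist of the laws for which
$$Q_{\tau'}(T\mid W=w)=\mathbf x^T\mathbf a(u)+c^*_{\tau'}\qquad\text{for every }\tau'\in[\tau,1),$$
with constants $c^*_{\tau'}$.

**Theorem 3.** *Theorems 1 and 2 hold with $\mathcal P_c$ in place of $\mathcal P$.*

Thus the restrictions that a composite loss imposes at finitely many levels cannot improve the exponent. Theorem 3 does not cover the smaller model in which the whole error distribution, including its lower tail, is independent of $W$.

## 5. Two examples

We take $\gamma=2$, as in Xie et al. (2015).

**Example 1.** Let one hazard be Lipschitz and the other have order $1/4$. Then
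$$r=\min\Big\{\frac25,\ \frac{20}{25+8d},\ \frac{35}{25+18d},\ \frac{385}{200+204d}\Big\}.$$
The four expressions apply for $d\le3$, $d=4$, $5\le d\le12$ and $d\ge13$. The optimal cluster has respectively 0, 1, 2 and 3 neighbors polynomially closer than the typical spacing $H$.

**Example 2.** If $\alpha=\beta=s$, then $\rho<4s$ and only two terms of (2.3) can be nonzero. Hence
$$r=\min\Big\{\frac25,\ \frac{4s}{5s+d},\ \frac{10s}{5s+3d}\Big\}.$$
The coupling between neighbor $k$ and neighbors $k+1,\dots,2k$ affects the exponent only when the orders differ.

## Appendix

Fix $L>\max(c_\tau,1/c_\tau)$. Distances between covariates are in the maximum norm. The class $\mathcal P$ is defined by (2.1) and the following assumptions.

(A.1) The density $f$ of $W$ on $[0,1]^d$ satisfies $1/L\le f\le L$.

(A.2) We have $1/2\le q(w)\le3/2$. If $\gamma<\infty$, each $a_j$ and its first $p=\lceil\gamma\rceil-1$ derivatives are bounded by $L$, and $a_j^{(p)}$ is $(\gamma-p)$-Hölder with constant $L$. If $\gamma=\infty$, each $a_j$ is a constant in $[-L,L]$.

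(A.3) The times $T,C\in(0,\infty]$ are independent given $W$. On $[0,2]$ they have hazards satisfying $1/L\le\lambda\le L$, $0\le\mu\le L$ and
$$|\lambda(t|w)-\lambda(t|w')|\le L|w-w'|^\alpha,\qquad|\mu(t|w)-\mu(t|w')|\le L|w-w'|^\beta.$$

Implied constants never depend on $n$ or on $P\in\mathcal P$. The symbol $O^*$ also hides powers of $\log n$.

**Lemma A.1.** *Every nonnegative sequence satisfying all the $(I_k)$ has $\sum s_j\ge\Gamma(\rho)$. Equality holds for a nonincreasing such sequence $(s_j^*)$, with $s_j^*=0$ whenever $A+jB\ge\rho$.*

**Proof.** Let $k_*$ be the largest $k\ge1$ with $A+kB<\rho$, or 1 if there is none. For $2\le k\le k_*$, write $(I_k)$ as
$$As_k+B\sum_{j=k+1}^{2k}s_j\ge\rho-A-kB.$$
Multiply by $\kappa_k$ and sum. By (2.2), the coefficient of $s_j$ is 1 for $2\le j\le k_*$ and at most 1 otherwise. Adding $s_1\ge(\rho/(A+B)-1)_+$ proves the inequality.

Put $s_1^*=(\rho/(A+B)-1)_+$ and $s_j^*=0$ for $j>k_*$. Define $s^*_{k_*},\dots,s_2^*$ in turn by equality in $(I_k)$. The same summation gives $\sum s_j^*=\Gamma(\rho)$.

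It remains to check monotonicity when $k_*\ge2$. We have $s^*_{k_*}>0$. Suppose $2\le k<k_*$ and the terms after $s_k^*$ are nonnegative. Then $s^*_{k+1}\le(\rho-A-2B)/A<1$, so
$$A(s_k^*-s_{k+1}^*)=B(1-s^*_{k+1}+s^*_{2k+1}+s^*_{2k+2})>0.$$
Finally, $s_2^*\le(\rho-A-2B)/A\le s_1^*$, because $\rho<2(A+B)$. □

### A family of submodels

For the lower bound, fix $\varepsilon\in(0,1)$ and put
$$\varphi=\varepsilon/8,\qquad M=\lceil2/\varphi\rceil,\qquad J=M+1.$$
Consider *stages* $l=0,\dots,2J+3$. For $1\le j\le J$, let $\mathcal B_j=\{2j,2j+1\}$ if $\alpha\ge\beta$, and $\mathcal B_j=\{2j+1,2j+2\}$ otherwise. A *perturbation* is a family of functions
$$\eta_l(w)=\omega(w)+\sum_j\zeta_j(w)I(l\in\mathcal B_j)+\sum_j\psi_j(w)I(l=2j+1).$$
Its norm is $\|\eta\|=\|\omega\|_\infty+\sum_j\|\zeta_j\|_B+\sum_j\|\psi_j\|_A$, where $\|\cdot\|_A$ and $\|\cdot\|_B$ are Hölder norms. It is *neutral* if $\sum_j\psi_j\equiv0$.

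Split $[0,1/2]$ into $2J+3$ consecutive intervals. Let $\Xi_l$ be a smooth distribution function that rises from 0 to 1 on the $l$th interval. For a small constant $\vartheta>0$, put $\Upsilon_l=\exp(-l\vartheta+\eta_l)$ and $\lambda_*=c_\tau-(J+2)\vartheta$. Define $f=\Upsilon_0/\int\Upsilon_0$ and
$$P(T>t|w)=e^{-\lambda_*t}\prod_{l\text{ odd}}\Big\{1-\Big(1-\frac{\Upsilon_l}{\Upsilon_{l-1}}\Big)\Xi_l(t)\Big\},\qquad
G(t|w)=\prod_{l\ge2\text{ even}}\Big\{1-\Big(1-\frac{\Upsilon_l}{\Upsilon_{l-1}}\Big)\Xi_l(t)\Big\}.$$

The function $\omega$ cancels from every ratio. The $\zeta_j$ cancel from the odd ratios if $\alpha\ge\beta$, and from the even ratios otherwise. In both cases $\sum_{l\text{ odd}}(\eta_l-\eta_{l-1})=\sum_j\psi_j$. Therefore, for small $\vartheta$ and $\|\eta\|=o(1)$, Assumptions (A.1) and (A.3) hold for large $n$, and
$$\Lambda(t|w)=c_\tau+\lambda_*(t-1)-\sum_j\psi_j(w)\quad(t\ge\tfrac12),\qquad q(w)=1+\lambda_*^{-1}\sum_j\psi_j(w).\tag{1}$$

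Set $\Upsilon_{2J+4}=0$. Let $(W,E)$, with $E\in\{1,\dots,2J+4\}$, have density proportional to $\Upsilon_{E-1}(w)-\Upsilon_E(w)$. The observed data can be generated from $(W,E)$ without knowing $\eta$, as follows. Draw an exit time from $\Xi_E$, which is an event for odd $E$ and a censoring for even $E$; there is no exit if $E=2J+4$. Let it compete with an independent exponential event time of rate $\lambda_*$. It thus suffices to prove the lower bound when $(W,E)$ is observed.

A *configuration* is a list $\mathbf c=((w_i,l_i))_i$ of at most $M$ points with stages. For a prior $\Pi$ on perturbations, write
$$\mathcal L_\Pi(\mathbf c)=\mathbb E_\Pi\exp\sum_i\eta_{l_i}(w_i).$$

We now describe changes of $\log\mathcal L_\Pi$ that neutral perturbations can produce. A *formula of height 0* is a map $\mathbf c\mapsto\sum_i\eta_{l_i}(w_i)$, with $\eta$ neutral and $\|\eta\|=O(1)$. Its support is that of $\eta$. A formula of height $k+1$ is one of the following:

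- a product of two formulas of height $k$;
- a linear combination of formulas of height $k$, with $O(1)$ coefficients, such that each $w$ lies in $O(1)$ of their supports.

Its support is the union of their supports. Heights are always $O(1)$. A formula is bounded, and it vanishes on configurations that miss its support.

**Lemma A.2.** *For a formula $Z$, there are priors $\Pi^0,\Pi^1$ on neutral perturbations that vanish off its support and have norm $o(1)$, such that*
$$\log\mathcal L_{\Pi^1}(\mathbf c)-\log\mathcal L_{\Pi^0}(\mathbf c)=n^{-\varepsilon/2}Z(\mathbf c)+O(n^{-2}).$$
*The bounds are uniform over configurations and over formulas with the same implied constants.*

**Proof.** Let $\epsilon_n$ be any fixed negative power of $n$. We show by induction that a formula of height $k$ admits priors $\Pi^\sigma$, $|\sigma|\le1$, on perturbations of norm $O(\epsilon_n)$, with
$$\log\mathcal L_{\Pi^\sigma}=\log\mathcal L_{\Pi^0}+\sigma\epsilon_n^{2^k}Z+O(n^{-2}).$$
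At height 0, use the point mass at $\sigma\epsilon_n\eta$.

Adding independent perturbations adds the values of $\log\mathcal L$. A bounded coefficient is obtained by rescaling $\sigma$ and adding boundedly many copies. This handles linear combinations, since bounded overlap controls both the norm and the error.

For a product $Z_1Z_2$, put $z_a=\epsilon_n^{2^k}Z_a(\mathbf c)=O(\epsilon_n)$. Let $\mathcal G(z)$ be the moment generating function of the uniform law on $[-1,1]^2$, and fix $J_0$ with $\epsilon_n^{J_0}\le n^{-2}$. Up to degree $J_0$, the Taylor coefficients of $\mathcal G(z)e^{c_0\sigma z_1z_2}$ differ from those of $\mathcal G$ by $O(c_0)$, and the constant terms agree. The Gram matrix of the monomials on the square is invertible. These coefficients are therefore matched by adding a polynomial of size $O(c_0)$ to the uniform density. For a small constant $c_0>0$, the result is a probability density.

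Draw $(\sigma_1,\sigma_2)$ from this density. Then add independent draws from the priors for $Z_1$ and $Z_2$ with these parameters. This produces the increment $c_0\sigma z_1z_2+O(n^{-2})$, and boundedly many copies remove $c_0$. Finally, choose $\epsilon_n^{2^k}=n^{-\varepsilon/2}$. □

### Identities on cluster trees

Let $\ell_*=\lceil3d/\varphi\rceil$. For $0\le\ell\le\ell_*$, let $H_\ell$ be the largest power of $1/2$ not exceeding $H^{1+(\ell+1)\varphi}$. A *region of level $\ell$* is a connected union of at most $M$ dyadic cubes of side $H_\ell$, where cubes whose closures touch count as connected.

At each level, the cubes occupied by a configuration split into maximal regions, called *components*. Components at successive levels are nested. Fix a component of level 0, with point set $\mathcal I$, and consider the tree of components below it. Call it *resolved* if each of its components of level $\ell_*$ contains one point.

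In a resolved tree, a *cluster* $S$ is the point set of a node. Its *depth* $s(S)$ is $\varphi$ times the first level at which it appears. A nonsingleton cluster splits into two or more children of a common depth. Record this depth once for every child but one. The resulting $|\mathcal I|-1$ *merge depths* are written $y_1\ge y_2\ge\cdots$, with $y_j=0$ for $j\ge|\mathcal I|$. The tree is *sparse* if it is resolved and
$$\sum_jy_j<\Gamma(\rho).$$

Let $S=S^0\subset S^1\subset\dots\subset\mathcal I$ be a cluster and its ancestors. Put $s_j=s(S^a)$ for $|S^a|\le j<|S^{a+1}|$, and $s_j=0$ for $j\ge|\mathcal I|$. The cluster $S^{a+1}$ contains at least $j$ merges of depth at least $s_j$. In a sparse tree, it follows that
$$s_j\le y_j\le1/j.\tag{2}$$

As functions of the stages, define
$$g_{ij}=I(l_i\in\mathcal B_j),\qquad t_{ij}=I(l_i=2j+1),\qquad\bar t_i=J^{-1}\sum_jt_{ij}.$$
A set in place of $i$ means summation over that set. A *cluster monomial* is a function
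$$(t_{Sj}-t_{S1})\,g_{S_1j_1}\cdots g_{S_kj_k},\qquad k\ge0,$$
where $S,S_1,\dots,S_k$ are clusters. Its *order* is $A\{1+s(S)\}+B\sum_a\{1+s(S_a)\}$. Let $\mathcal V(\xi)$ be the complex span of the cluster monomials of order at most $\xi$.

A shift of the quantile contributes multiples of the $\bar t_i$ to $\log\mathcal L$. Neutral perturbations can contribute a monomial of order $\xi$ with a coefficient of about $H^\xi$. We therefore seek to express $\bar t_S$ through monomials of low order.

**Lemma A.3.** *Let $S$ be a cluster of size $k$ in a sparse tree, and put $\xi_S=A(1+s_k)+B\sum_{j=k+1}^{2k}(1+s_j)$.*

(a) *$\bar t_S\in\mathcal V((A+kB)(1+s_k))$.*

(b) *$\bar t_S\in\mathcal V(\xi_S)$, except possibly when the parent of $S$ has exactly $2k$ points. In that case $\bar t_S-c\,\bar t_R\in\mathcal V(\xi_S)$ for a constant $c$, where $R=S^1\setminus S$. For $k=1$, one may take $c=1$.*

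**Proof.** Let $\varpi$ be a primitive $J$th root of unity, and put $\tilde g_i=\sum_j\varpi^jg_{ij}$. For $e\in\mathbb C^{\mathcal I}$, define
$$F_i(e)=\frac1J\sum_jt_{ij}\prod_{i'\in\mathcal I}(1+\varpi^{-j}\tilde g_{i'}e_{i'}).$$
This is affine in each variable, and $F_i(0)=\bar t_i$. It vanishes when $e_i=-1$, because $t_{ij}=1$ forces $\tilde g_i=\varpi^j$.

For a vector $v$, write $F_v=\sum v_iF_i$ and $\partial_v=\sum v_i\,\partial/\partial e_i$. Identify sets with their indicator vectors. For any set $R$, expanding $F_R(-\mathbf 1_R)=0$ gives
$$\bar t_R=\sum_{j=1}^{|R|}\frac{(-1)^{j+1}}{j!}\,\partial_R^jF_R(0).\tag{3}$$

For clusters $S_0,\dots,S_\nu$ with $1\le\nu\le M$,
$$\partial_{S_1}\cdots\partial_{S_\nu}F_{S_0}(0)=\Big(\frac1J\sum_j\varpi^{-j\nu}t_{S_0j}\Big)\sum_{i_a\in S_a\text{ distinct}}\tilde g_{i_1}\cdots\tilde g_{i_\nu}.$$
Since $\nu<J$, the coefficients $\varpi^{-j\nu}$ sum to zero. The first factor is thus a combination of the $t_{S_0j}-t_{S_01}$. By inclusion–exclusion over coincident indices, the second factor is a combination of products of sums $\sum_i\tilde g_i^{\,c}$ over intersections of the $S_a$. Each intersection is empty or is one of the intersected clusters, and $\tilde g_i^{\,c}=\sum_j\varpi^{jc}g_{ij}$. Hence
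$$\partial_{S_1}\cdots\partial_{S_\nu}F_{S_0}(0)\in\mathcal V\Big(A\{1+s(S_0)\}+B\sum_{a=1}^\nu\{1+s(S_a)\}\Big).\tag{4}$$
Part (a) follows from (3) and (4).

For (b), let $S^h$ be the largest of $S^0,S^1,\dots$ with at most $2k$ points. Let $\mathcal E$ be the span of the vectors $S^0,\dots,S^h$, and put $R_a=S^{a+1}\setminus S^a$ for $a<h$. By (2) and (4), all derivatives at 0 of orders $1,\dots,k-1$ along $\mathcal E$, of any $F_v$ with $v\in\mathcal E$, lie in
$$\mathcal V\big(\{A+(k-1)B\}(1+s_k)\big)\subset\mathcal V(A(1+s_k)+kB)\subset\mathcal V(\xi_S).$$
In (3) for $S$, only $\partial_S^kF_S(0)$ remains to be treated.

This term equals $\Phi(S,\dots,S)$, where $\Phi$ is the symmetric multilinear form
$$\Phi(v_0,\dots,v_k)=\frac1{k+1}\sum_{a=0}^k\Big(\prod_{a'\ne a}\partial_{v_{a'}}\Big)F_{v_a}(0).$$
Regard $\Phi$ as a linear map on homogeneous polynomials of degree $k+1$ in symbols $\mathsf X_0,\dots,\mathsf X_h$, where $\mathsf X_a$ stands for $S^a$. Divide $\mathsf X_0^{k+1}$ successively by $(\mathsf X_a-\mathsf X_{a+1})^{|R_a|+1}$, as a polynomial in $\mathsf X_a$, for $a=0,\dots,h-1$.

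In every monomial of the remainder, $\mathsf X_a$ occurs at most $|R_a|$ times for each $a<h$. The depths of its $k+1$ factors, in decreasing order, are therefore at most $s_k,\dots,s_{2k}$. By (4) and $A\ge B$, its image lies in $\mathcal V(\xi_S)$.

The other terms are values of $\Phi$ with $|R|+1$ arguments equal to some $R=R_a$. Since $\partial_R^{|R|+1}$ annihilates every $F_i$, such a value is a multiple of a $k$th derivative of $F_R$ along $\mathcal E$ that contains $\partial_R^{|R|}$.

Use as coordinates on $\mathcal E$ the values on $S,R_0,\dots,R_{h-1}$, and let $z$ be the value on $R$. On $\mathcal E$ we have $F_R=(1+z)\tilde F$, where $\tilde F$ has degree less than $|R|$ in $z$. With bracketed subscripts denoting homogeneous parts,
$$(F_R)_{[k]}=\tilde F_{[k]}+z\sum_{j<k}(-z)^{k-1-j}(F_R)_{[j]}.$$
The operator $\partial_R^{|R|}$ annihilates $\tilde F_{[k]}$. The derivative in question is therefore a combination of Taylor coefficients of $F_R$ of orders $0,\dots,k-1$.

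The coefficients of positive order lie in $\mathcal V(\xi_S)$. The coefficient of order zero is $\bar t_R$, which also lies there by (3) if $|R|<k$. As $\sum_a|R_a|\le k$, the only other possibility is $h=1$ and $|R_0|=k$. This is the stated exception.

When $k=1$ and the parent is $P=\{i,i'\}$, (3) gives
$$\bar t_i-\bar t_{i'}=(\partial_iF_i-\partial_{i'}F_{i'})(0)=(\partial_PF_i+\partial_iF_P-\partial_PF_P)(0)\in\mathcal V(\xi_S).\qquad\square$$

**Lemma A.4.** *Put $\rho_{\mathcal I}=\rho$, and $\rho_S=\max\{\rho,\,1+s(S)+\rho/2\}$ for $S\ne\mathcal I$. In a sparse tree, $\bar t_S\in\mathcal V(\rho_S)$ for every cluster $S$.*

**Proof.** Call a cluster $S$ *hard* if $\bar t_S\notin\mathcal V(\rho)$. By Lemma A.3(a) and (2), a hard cluster $S'$ of size $j$ satisfies
$$(A+jB)\{1+s(S')\}>\rho,\qquad\text{hence}\qquad A\{1+s(S')\}+(j+1)B>\rho.\tag{5}$$

Let $S$ be hard, of size $k$. We claim that $(y_j)$ satisfies $(I_j)$ for $j\le k$, and for all $j$ if $S=\mathcal I$. By additivity, a hard nonsingleton cluster has a hard child. Choose a chain of hard clusters from $S$ down to a singleton, and define $(s_j)_{j\ge1}$ from that singleton. Then $(I_1)$ follows from (5) and (2).

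Let $j\ge2$ be in the claimed range. Applying (5) to the largest cluster of the chain with fewer than $j$ points gives
$$A(1+s_{j-1})+jB>\rho.\tag{6}$$
If no cluster of the chain has size $j$, then $y_j\ge s_j=s_{j-1}$, and $(I_j)$ follows. Otherwise let $S'$ be the hard cluster of size $j$. If $\xi_{S'}>\rho$, then $(I_j)$ follows from (2).

If $\xi_{S'}\le\rho$, the exception in Lemma A.3(b) must occur, with $\bar t_R\notin\mathcal V(\rho)$. Then $R$ contains a hard singleton $\{i\}$. The cluster $S'$ contains $j-1$ merges of depth at least $s_{j-1}$, and the split that creates $\{i\}$ supplies a further merge. Thus $y_j\ge\min\{s_{j-1},s(\{i\})\}$. Now (6), together with (5) for $\{i\}$, gives $A(1+y_j)+jB>\rho$. This proves the claim.

By Lemma A.1, the merge depths of a sparse tree violate some constraint. Hence $\mathcal I$ is not hard.

Suppose $S\ne\mathcal I$ is hard, of size $k$. Some $(I_j)$ with $j>k$ fails, so $\rho>A+(k+1)B$. Put $x=B/A$. The first two terms of (2.3) and $\Gamma(\rho)<1$ give $kx/(1+x)+(k-1)x<1$, that is,
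$$(k-1)(2x+x^2)<1.\tag{7}$$
Since $A\le1$, we have $\mathcal V(A(1+s_k)+cB)\subset\mathcal V(\rho_S)$ whenever $2cB\le A+(k+1)B$. We find such a $c$ in three cases.

If $k\ge3$, Lemma A.3(a) gives $c=k+1$. This suffices, because $(k+1)B\le2(k-1)B<A$ by (7).

If $k=2$, then (7) gives $x<3/7$, so $c=8/3$ suffices. If the parent has at least four points, then $s_2=s_3\le1/3$, and part (a) gives $c=8/3$. If it has three points, part (b) gives $c=2+s_3+s_4<8/3$.

If $k=1$, then $c=1+s_2\le3/2$ suffices. Part (b) finishes the proof unless $S=\{i\}$ has parent $P=\{i,i'\}$. In that case it gives $\bar t_i-\bar t_{i'}\in\mathcal V(\rho_S)$. We already know that $\bar t_P\in\mathcal V(\rho_P)\subset\mathcal V(\rho_S)$, and adding the two completes the proof. □

### Hiding a change of the intercept

Put $\delta=n^{-r-\varepsilon}$ and $b_0=n^{-r/\gamma}\ge H^{\rho/2}$. Let $D(w)=\delta D_0((u-u_0)/b_0)$, where $D_0$ is smooth, is supported in $[-1,1]$, and has $D_0(0)=1$. If $\gamma=\infty$, take $D\equiv\delta$.

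Choose a reference point in every region. Let $\tilde w_i$ be the reference point of the cube of level $\ell_*$ containing $w_i$. For a region $\mathcal A$ of level 0, define
$$Z_{\mathcal A}(\mathbf c)=\sum_{i:\,w_i\in\mathcal A}D(\tilde w_i)\,\bar t_i$$
if $\mathcal A$ is a component of $\mathbf c$ with a sparse tree, and $Z_{\mathcal A}(\mathbf c)=0$ otherwise.

**Lemma A.5.** *The function $n^{\varepsilon/2}Z_{\mathcal A}$ is a formula supported within distance $H_0$ of $\mathcal A$, with constants independent of $\mathcal A$.*

**Proof.** For a node $v$ with point set $S(v)$, let $d_v$ be the value of $D$ at its reference point minus the value at that of its parent node. At the root, subtract nothing. On a sparse tree, $Z_{\mathcal A}=\sum_vd_v\bar t_{S(v)}$. A node of level $\ell\ge1$ has $|d_v|\lesssim\delta\min(1,H^{1+\ell\varphi}/b_0)$. For every node, therefore,
$$|d_v|\lesssim n^{-\varepsilon}H^{\rho_{S(v)}}.$$

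Expand $\bar t_{S(v)}$ by Lemma A.4 and take real parts. The coefficients depend only on the shape of the tree, and there are finitely many shapes.

Attach each factor of a cluster monomial to the first node of its cluster. Suppose this node has region $\mathcal O$ and level $\ell$. The function
$$\chi_{\mathcal O}(w)=\{1-\operatorname{dist}(w,\mathcal O)/H_\ell\}_+$$
equals 1 at the points of the cluster and 0 at all other points of $\mathbf c$. Both $\|H_\ell^A\chi_{\mathcal O}\|_A$ and $\|H_\ell^B\chi_{\mathcal O}\|_B$ are bounded. Hence $H_\ell^A(t_{Sj}-t_{S1})$ and $H_\ell^Bg_{Sj}$ agree with formulas of height 0 whenever $\mathcal O$ is a component.

A monomial of order at most $\rho_S\le4$ with $k$ factors $g$ has $A+kB\le4$. The product of its multipliers $H_\ell^A$ and $H_\ell^B$ is therefore $\gtrsim H^{\rho_S+4\varphi}\ge n^{-\varepsilon/2}H^{\rho_S}$. Thus, on each shape, $n^{\varepsilon/2}Z_{\mathcal A}$ is a sum of boundedly many products. Each factor in such a product is either a formula attached to one node's region, or a bounded number depending on the regions of a node and its parent.

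Fix a shape and one such product. For a node $v$ of the shape and a region $\mathcal O$ of its level, let $Z_v(\mathcal O)$ be zero unless $\mathcal O$ is a component. If it is, let $Z_v(\mathcal O)$ be the product of the factors in the subtree at $v$, summed over all isomorphisms onto the tree below $\mathcal O$. If $v$ has child nodes $v_1,\dots,v_k$, then
$$Z_v(\mathcal O)=I\{\mathcal O\text{ is a component with }|S(v)|\text{ points}\}\ f_v(\mathcal O)\sum_{\substack{\mathcal O_1,\dots,\mathcal O_k\subset\mathcal O\\ \text{distinct}}}\ \prod_ac_a(\mathcal O,\mathcal O_a)Z_{v_a}(\mathcal O_a).$$
Here $f_v$ is the product of the formulas attached to $v$, the $c_a$ are bounded, and the $\mathcal O_a$ are regions of the next level. At a leaf the sum is 1.

On configurations of at most $M$ points, the indicator is a polynomial without constant term in the counts of the cubes in or next to $\mathcal O$. These counts are formulas of height 0, obtained by taking $\omega$ to be the indicator of a cube. By inclusion–exclusion, the sum over distinct regions is a polynomial in sums over a single region, and each of these has bounded overlap.

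By induction from the leaves, $Z_v(\mathcal O)$ is a formula supported within distance $H_\ell$ of $\mathcal O$. Dividing by the number of automorphisms, and summing over products and sparse shapes, proves the lemma. □

**Proof of Theorem 1.** Apply Lemma A.2 to each $n^{\varepsilon/2}Z_{\mathcal A}$, obtaining priors $\Pi_{\mathcal A}^0$ and $\Pi_{\mathcal A}^1$. Define two global priors.

- Under $\Pi_0$, add independent draws from all the $\Pi^1_{\mathcal A}$.
- Under $\Pi_1$, add independent draws from all the $\Pi^0_{\mathcal A}$, and then add $D/J$ to every $\psi_j$.

Bounded overlap gives $\|\eta\|=o(1)$ under both. By (1), the intercept is 1 under $\Pi_0$ and $1+D/\lambda_*$ under $\Pi_1$, and the other coefficients vanish. The $\gamma$-Hölder norm of $D$ is $O(n^{-\varepsilon})$. Both priors are thus supported in $\mathcal P$ for large $n$.

Reweight each prior by $(\int\Upsilon_0)^n$. This preserves its support, and makes the mixture density of the sample proportional to
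$$\mathbb E_{\Pi_a}\prod_{i=1}^n\{\Upsilon_{E_i-1}(w_i)-\Upsilon_{E_i}(w_i)\},\qquad a=0,1.\tag{8}$$

Link design points at distance at most $(M+2)H_0$, and call the connected classes *groups*. Call the design *regular* if every group has at most $M$ points and every tree is resolved. Under either prior, the design is a mixture of i.i.d. samples with bounded densities. The probability that it is not regular is therefore
$$\lesssim n(nH_0^d)^M+n^2H_{\ell_*}^d\lesssim n^{-1}.$$

Each local perturbation meets at most one group, so (8) factorizes over groups. For a configuration $\mathbf c$ on one group of a regular design,
$$\log\frac{\mathcal L_{\Pi_1}(\mathbf c)}{\mathcal L_{\Pi_0}(\mathbf c)}=\sum_iD(w_i)\bar t_i-\sum_{\mathcal A}Z_{\mathcal A}(\mathbf c)+O(n^{-2}).\tag{9}$$

If all stages are 0, the right side is $O(n^{-2})$. The two unnormalized design densities thus have ratio $1+O(1/n)$ on regular designs. These designs have probability tending to one under both mixtures, so the total variation distance between the design marginals tends to zero.

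Call a group *informative* if it contains a non-sparse tree with a point in the support of $D$. Since $|D(w_i)-D(\tilde w_i)|\lesssim n^{-3}$, expression (9) is $O(n^{-2})$ on the other groups. On informative groups it is $O(\delta)$.

A group's factor in (8) is a signed sum of at most $2^M$ values of $\mathcal L$, and is bounded below by a positive constant. Given a regular design, the squared Hellinger distance between the two mixtures is consequently
$$\lesssim n^{-3}+\delta^2\,\#\{\text{informative groups}\}.$$

A resolved tree on $k$ points yields a spanning tree whose edges have lengths $\lesssim H^{1+y_j}$: at each split, join one child to each of the others. For a given shape, the expected number of such trees with a point in the support of $D$ is
$$\lesssim n^kb_0\prod_{j<k}H^{d(1+y_j)}=nb_0\,n^{-\sum y_j}.$$
For a non-sparse shape this is at most $n^{1-r/\gamma-\Gamma(\rho)}=n^{2r}$. The expected conditional squared Hellinger distance on regular designs is therefore $O(n^{-2\varepsilon})$.

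It follows that the total variation distance between the two mixtures tends to zero. Their intercepts at $u_0$ differ by $\delta/\lambda_*$. By the two-point testing inequality, every estimator has error at least $\delta/(2\lambda_*)$ with probability at least $1/2-o(1)$, under some law in $\mathcal P$. As $\varepsilon$ is arbitrary, the theorem follows. □

### The upper bound

**Proof of Theorem 2.** The Poisson sizes total more than $n$ with exponentially small probability, so we may treat the subsamples as independent Poisson samples. Different cubes then contribute independently.

The construction in Section 2.3 gives the following properties.

- $\sum_iP_i=1-\prod_ie_i$.
- $P_0-P_1$ is antisymmetric in $e_0,e_1$, and so is divisible by $e_0-e_1$.
- For $2\le k\le K$, $P_k$ is the average of $\prod_{i<k}(e_i-e_{k+1+i})$ and its image under $e_0\leftrightarrow e_1$, plus terms of degree above $k$.
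- For $k>K$, every term of $P_k$ has degree at least $k$.

For each of the choices (i)–(iii), write
$$\mathbb E\{Y(t)|w\}=\pi(t|w),\qquad\mathbb E\{dN(t)|w\}=\pi(t|w)\lambda^\circ(t|w)\,dt.$$
Uniformly in $\theta$ and $t$, the function $\pi$ is bounded below and $B$-Hölder in $w$, and $\lambda^\circ$ is bounded.

Condition on completeness of a cube and on $W_0,\dots,W_{2K}$. The selected observations are then independent. Every $R_j(t)$ has the same mean $\bar R=\{1-(1-\bar\pi)^m\}/\bar\pi$, where $\bar\pi(t)$ is the mean of $\pi(t|W)$ given that $W$ is in the cube. Put $e_j(t)=1-\bar R(t)\pi(t|W_j)$. Then
$$e_j=O^*(H^B),\qquad|e_i-e_j|\lesssim h_j^B\quad(i<j).$$

Write $\lambda_i=\lambda^\circ(\cdot|W_i)$ and $\bar\lambda=(\lambda_0+\lambda_1)/2$. Since $\tilde P_i$ is affine in each variable, the conditional mean of (2.5) is $\int\sum_iP_i(e)\lambda_i\,dt$. Moreover,
$$\sum_iP_i\lambda_i-\bar\lambda=\tfrac12(P_0-P_1)(\lambda_0-\lambda_1)+\sum_{k\ge2}P_k(\lambda_k-\bar\lambda)-\bar\lambda\prod_ie_i.$$
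Let $\Omega_k=\max_{i\le k}\int|\lambda_i-\lambda_0|\,dt$. Since $\sum s_j^*<1$, we have $H^{(k+1)B}\le\prod_{j=k+1}^{2k}h_j^B$. The conditional mean therefore differs from $\int\bar\lambda\,dt$ by
$$O^*\Big(n^{-r}+\Omega_1h_1^B+\sum_{k=2}^K\Omega_k\prod_{j=k+1}^{2k}h_j^B\Big).\tag{10}$$

Consider choice (i) when $\alpha\ge\beta$, or choice (ii) when $\alpha<\beta$. Then $\lambda^\circ$ is an $A$-Hölder hazard multiplied by $I\{t\le q_\theta(w)\}$, and $q_\theta$ is uniformly Lipschitz. Hence $\Omega_k\lesssim h_k^A$, and the constraints $(I_k)$ make (10) $O^*(n^{-r})$.

Let $\theta^*$ be the Taylor coefficients of $\mathbf a$ at $u_0$, and put $\mathbf v=(b^j(\theta_j-\theta_j^*))_j$. Before clipping,
$$q_\theta(w)-q(w)=\mathbf z(w)^T\mathbf v+O(|u-u_0|^\gamma),\tag{11}$$
with no remainder if $\gamma=\infty$. By $(I_1)$ and $A+B\le\gamma$, we have $h_1=o(b)$.

For choice (iii), $\lambda^\circ(t|w)=F(w)/\{2-tF(w)\}$, where $F(w)=P\{V<q_\theta(w)|w\}$ is bounded away from 1. Its integral is $-\log(1-F(w))$, which is the sum of the two cumulative hazards at $q_\theta(w)$. By (2.1),
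$$1-F(w)=(1-\tau)G(q(w)|w)+O(|q_\theta(w)-q(w)|).$$
The first term is $A$-Hölder when $\alpha<\beta$. Thus $\Omega_1=O^*(h_1^A+n^{-r}+|\mathbf v|)$. If $H\le b$, the same bound, with $h_k$ in place of $h_1$, holds for every $\Omega_k$.

If $H>b$, then $|\mathbf z(W_k)|\lesssim(H/b)^\gamma\le H^{2-\rho}$, and the remainder in (11) is $\lesssim H^2\le h_k^A$. So $\Omega_k=O^*(h_k^A+n^{-r}+H^{2-\rho}|\mathbf v|)$ for $k\ge2$. The products in (10) are at most $H^{2B}$, and $\rho<2+2B$. In both cases, (10) is $O^*(n^{-r})+o(1)|\mathbf v|$.

We have shown, for either ordering of $\alpha$ and $\beta$, that the conditional mean of $\widehat\Lambda_Q(\theta)-c_\tau$ is
$$\tfrac12\sum_{i=0}^1\{\Lambda(q_\theta(W_i)|W_i)-\Lambda(q(W_i)|W_i)\}+O^*(n^{-r})+o(1)|\mathbf v|.$$
By (A.2) and (A.3), each difference equals the unclipped expression (11) times a factor lying between two positive constants. Also $\mathbf z(W_1)-\mathbf z(W_0)=o(1)$.

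Given $W_0$, neighbor $j$ exists with probability $\asymp nh_j^d=n^{-s_j^*}$. The observations $O_0$ and $O_{jl}$ exist with probability tending to one. The points $W_0$ of complete cubes therefore have intensity $\asymp\bar H^{-d}n^{-\Gamma(\rho)}$ throughout $\{|u-u_0|\le b\}$. Their expected number is
$$\nu_n\asymp b\,\bar H^{-d}n^{-\Gamma(\rho)}\gtrsim n^{2r}/\log^3n.$$
The coordinates of $\mathbf z$ are linearly independent polynomials on the rescaled window. Hence
$$\nu_n^{-1}\mathbb E\Psi(\theta)=\mathbf M_\theta\mathbf v+O^*(n^{-r})+o(1)|\mathbf v|,$$
where $\mathbf M_\theta$ is symmetric with eigenvalues between two positive constants.

Each cube contributes $O^*(1)$ to $\Psi$, and contributes zero unless it is complete. By Bernstein's inequality and a union bound over the grid, with probability $1-O(1/n)$,
$$\max_\theta\nu_n^{-1}|\Psi(\theta)-\mathbb E\Psi(\theta)|=O^*(\nu_n^{-1/2})=O^*(n^{-r}).$$
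On this event, comparing $\hat\theta$ with the grid point nearest to $\theta^*$ gives $|\mathbf v|=O^*(n^{-r})$ at $\hat\theta$. The estimator is bounded, so the bound in expectation follows. □

**Proof of Theorem 3.** The upper bound holds because $\mathcal P_c\subset\mathcal P$. By (1), every law used in the proof of Theorem 1 satisfies
$$Q_{\tau'}(T|w)=q(w)+\lambda_*^{-1}\log\frac{1-\tau}{1-\tau'}\qquad(\tau\le\tau'<1).$$
These laws belong to $\mathcal P_c$, so the same proof gives the lower bound. □

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Cai, Z., Xu, X., 2008. Nonparametric quantile estimations for dynamic smooth coefficient models. J. Amer. Statist. Assoc. 103, 1595–1608.

De Backer, M., El Ghouch, A., Van Keilegom, I., 2019. An adapted loss function for censored quantile regression. J. Amer. Statist. Assoc. 114, 1126–1137.

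Dobriban, E., Mukherjee, R., Robins, J.M., Wang, Z., 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Haldane, J.B.S., 1945. On a method of estimating frequencies. Biometrika 33, 222–225.

Hastie, T., Tibshirani, R., 1993. Varying-coefficient models. J. R. Stat. Soc. Ser. B 55, 757–796.

Honda, T., 2004. Quantile regression in varying coefficient models. J. Statist. Plann. Inference 121, 113–125.

Hou, Y., Li, Z., 2026. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kai, B., Li, R., Zou, H., 2011. New efficient estimation and variable selection methods for semiparametric varying-coefficient partially linear models. Ann. Statist. 39, 305–332.

Kennedy, E.H., Balakrishnan, S., Robins, J.M., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. Ann. Statist. 52, 793–816.

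Kim, M.O., 2007. Quantile regression with varying coefficients. Ann. Statist. 35, 92–108.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Leng, C., Tong, X., 2013. A quantile regression estimator for censored data. Bernoulli 19, 344–361.

Peng, L., Huang, Y., 2008. Survival analysis with quantile regression models. J. Amer. Statist. Assoc. 103, 637–649.

Portnoy, S., 2003. Censored regression quantiles. J. Amer. Statist. Assoc. 98, 1001–1012.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med. 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. Electron. J. Stat. 3, 1305–1321.

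Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Wang, H.J., Wang, L., 2009. Locally weighted censored quantile regression. J. Amer. Statist. Assoc. 104, 1117–1128.

Xie, S., Wan, A.T.K., Zhou, Y., 2015. Quantile regression methods with varying-coefficient models for censored data. Comput. Statist. Data Anal. 88, 154–172.

Zou, H., Yuan, M., 2008. Composite quantile regression and the oracle model selection theory. Ann. Statist. 36, 1108–1126.
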